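\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\title[A Bernstein--Erd\H{o}s theorem for the biased coin]{Equimax Nodes, Uniqueness and Nash-Equilibrium. A Bernstein--Erd\H{o}s Theorem for the Biased Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benko, Coroian, Dragnev and Orive showed that, under absolute error, the risk of a minimax estimator of the bias of a coin has equal maxima between consecutive estimates. We prove that, for any number $n$ of tosses, this property is also sufficient and determines a unique estimator. Both facts follow from a comparison principle for ordered estimators, which holds for all increasing concave $C^1$ losses and for an exactly determined class of convex ones. For the absolute error we deduce three terms of the expansion of the minimax risk, and we describe all least favorable priors and their Gaussian limit. The conjecture that the equimax property holds for every convex loss is disproved.
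\end{abstract}

\maketitle

\section{Introduction}

A coin with unknown probability $p$ of heads is tossed $n\ge1$ times. An estimator of $p$ is a \emph{node set} $A=(a_0,\dots,a_n)\in[0,1]^{n+1}$, where $a_k$ is the guess made after seeing $k$ heads. If an error of size $x$ costs $\ell(x)$, the risk, or \emph{penalty function}, is
\begin{equation}\label{penalty}
D(A;p):=\sum_{k=0}^n b_k(p)\,\ell(|p-a_k|),\qquad b_k(p):=\binom nk p^k(1-p)^{n-k}.
\end{equation}
A node set is \emph{minimax} if it minimizes the sup-norm $\|D(A;\cdot)\|$ on $[0,1]$. For $\ell(x)=x^2$ the solution is explicit and has constant risk \cite{HL}. No such formula is known for the absolute error $\ell(x)=x$.

The latter case was studied by Benko, Coroian, Dragnev and Orive \cite{BCDO}. Their main result \cite[Lemma 2.1 and Theorem 2.2]{BCDO} is a necessary condition: minimax nodes are increasing, and the penalty function attains its norm in each of the $n+2$ intervals into which they cut $[0,1]$. They call this the \emph{equimax property}. They solved the cases $n=1,2$ and asked the following for general $n$ \cite[Remark 5.5 and Section 6]{BCDO}. Is the minimax node set unique? Is there a least favorable prior whose atoms interlace with the nodes, and which are its Bayes estimators? How do these priors behave as $n\to\infty$? Does each interval contain only one maximum point? They also conjectured that the equimax property holds for all convex losses \cite[Remark 2.4]{BCDO}.

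Our main result, Theorem \ref{main}, turns the necessary condition into a characterization. Exactly one ordered node set is equimax, and it is the unique minimax node set. For every other ordered node set, the minimax value $V_n$ lies strictly between the smallest and the largest interval maximum. The reason is a comparison principle: however an ordered node set in $(0,1)$ is changed to another ordered one, the penalty increases on the whole of one of its intervals. Within the ordered node sets, all this holds for a wide class of losses, including the nonconvex losses $x^r$, $0<r<1$.

For the absolute error, this answers the first three questions for all $n$, and the fourth for the central intervals when $n$ is large. It also gives
\begin{equation}\label{value}
V_n=\frac1{\sqrt{2\pi n}}\Big(1-\frac1{\sqrt n}+\frac7{6n}+O(n^{-3/2})\Big).
\end{equation}
The bound in \cite{BCDO} is $V_n=O(n^{-1/2})$. The leading term of \eqref{value} is known \cite{HJW,KOPS}, and we know of no earlier determination of the other two.

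Let us indicate the closest related work. The model for Theorem \ref{main} is the solution of the Bernstein--Erd\H{o}s conjectures on Lagrange interpolation by Kilgore \cite{K} and de Boor and Pinkus \cite{BP}. Farkas, Nagy and R\'ev\'esz \cite{FNR1,FNR2} proved results of the same type, which they call intertwining, for sums of translates of a concave kernel. Their translates have constant weights, whereas the weights in \eqref{penalty} depend on $p$. Determinant inequalities like Lemma \ref{cross} are a classical tool in the study of monotone decision procedures, see Karlin and Rubin \cite{KR} and Karlin \cite{Ka}. The idea of balancing the displacements of two adjacent nodes by means of the likelihood ratio is taken from \cite{BCDO}. Here it is applied to finite displacements of all the nodes at once.

Section 2 contains the main theorem and shows that its hypothesis on the loss is sharp for the comparison principle. Section 3 treats large $n$. In Section 4 we determine the optimal strategies of the player who chooses the coin. The conjecture on convex losses is disproved in Section 5, and Section 6 lists what remains open.

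\section{The equimax characterization}

In Lagrange interpolation, equality of the interval maxima of the Lebesgue function singles out one system of nodes, and no change of the nodes lowers all these maxima \cite{BP,K}. We now prove the corresponding statements for \eqref{penalty}.

Let $\Sigma_n$ be the simplex of \emph{ordered} node sets $0\le a_0\le\dots\le a_n\le1$. With $a_{-1}:=0$ and $a_{n+1}:=1$, put
\[
I_j(A):=[a_{j-1},a_j],\qquad \mu_j(A):=\max_{p\in I_j(A)}D(A;p),\qquad j=0,\dots,n+1.
\]
We call $A\in\Sigma_n$ \emph{equimax} if $\mu_0(A)=\dots=\mu_{n+1}(A)$.

\begin{definition}
A \emph{loss} is a continuous function $\ell$ on $[0,1]$ with $\ell(0)=0$ and with a continuous positive derivative on $(0,1)$. It is \emph{tame} if
\begin{equation}\label{tame}
\frac{\ell'(y)\,\ell'(d-x)}{\ell'(x)\,\ell'(d-y)}<\Big(\frac{1+d}{1-d}\Big)^2\qquad\text{whenever }0<x<y<d<1.
\end{equation}
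\end{definition}

\begin{example}\label{ex}
Suppose that $\ell'(y)\le\frac{1+y}{1-y}\,\ell'(x)$ for $0<x<y<1$. Applying this to the pairs $(x,y)$ and $(d-y,d-x)$ gives \eqref{tame}. Thus every concave loss is tame, in particular $x^r$ for $0<r\le1$. So are the strictly convex losses $x+x^2$ and $e^{2x}-1$.
\end{example}

Condition \eqref{tame} is used through the kernel $K_k(p,s):=b_k(p)\,\ell'(|s-p|)$.

\begin{lemma}\label{cross}
If $\ell$ is tame, $k<k'$ and $0<p<s<t<q<1$, then
\[
K_{k'}(p,t)\,K_k(q,s)<K_k(p,s)\,K_{k'}(q,t).
\]
\end{lemma}

\begin{proof}
Let $d=q-p$. Since $p+(1-q)=1-d$, we have $p(1-q)\le(1-d)^2/4$. Hence
\[
\frac{b_k(p)\,b_{k'}(q)}{b_{k'}(p)\,b_k(q)}=\Big(1+\frac d{p(1-q)}\Big)^{k'-k}\ge\Big(\frac{1+d}{1-d}\Big)^2.
\]
Now use \eqref{tame} with $x=s-p$ and $y=t-p$.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{main}
Let $\ell$ be a tame loss and $n\ge1$.
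\begin{itemize}
\item[(i)] \emph{(Comparison principle.)} Let $A\ne A'$ belong to $\Sigma_n$, with $a_0>0$ and $a_n<1$. Then there is $j$ such that $I_j(A)\subset I_j(A')$ and
\[
D(A';p)>D(A;p)\qquad\text{for all }p\in I_j(A).
\]
In particular, $\mu_j(A')>\mu_j(A)$.
\item[(ii)] There is exactly one equimax node set $A^*\in\Sigma_n$. It satisfies $0<a_0^*<\dots<a_n^*<1$ and $a_k^*+a_{n-k}^*=1$, and $D(A^*;\cdot)$ does not attain its norm $V_n$ at a node.
\item[(iii)] For every other $A\in\Sigma_n$,
\begin{equation}\label{sandwich}
\min_j\mu_j(A)<V_n<\max_j\mu_j(A).
\end{equation}
Thus $A$ minimizes $\|D(A;\cdot)\|$ over $\Sigma_n$ if and only if it is equimax.
\item[(iv)] If $\ell$ is also convex, in particular if $\ell(x)=x$, then $A^*$ is the unique minimax node set in $[0,1]^{n+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\Delta:=D(A';\cdot)-D(A;\cdot)$. We proceed in three steps.

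\emph{Step 1: blocks and separating points.} List the indices $k$ with $a_k'\ne a_k$ in increasing order. Cut the list into maximal runs $B_1,\dots,B_m$ on which $a_k'-a_k$ has constant sign. These signs $e_1,\dots,e_m$ alternate. Let $J_k$ be the open interval with endpoints $a_k$ and $a_k'$, and set
\[
W_i(p):=\sum_{k\in B_i}\int_{J_k}K_k(p,s)\,ds .
\]
This is finite, and it is positive for $0<p<1$.

Put $j(i):=\min B_{i+1}$ for $0\le i<m$, and $j(m):=1+\max B_m$. Call $i\in\{0,\dots,m\}$ \emph{expanding} if
\[
(i=0\ \text{ or }\ e_i=-1)\qquad\text{and}\qquad(i=m\ \text{ or }\ e_{i+1}=+1).
\]
If $i$ is expanding, then $I_{j(i)}(A)\subset I_{j(i)}(A')$, and we let $z_i$ be a minimum point of $\Delta$ on $I_{j(i)}(A)$. Otherwise the alternation of signs gives $I_{j(i)}(A')\subset I_{j(i)}(A)$, and we let $z_i$ be any point of $I_{j(i)}(A')$. It suffices to find an expanding $l$ with $\Delta(z_l)>0$.

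In both cases $a_k,a_k'\le z_i$ for $k<j(i)$, and $a_k,a_k'\ge z_i$ for $k\ge j(i)$. Hence $J_k\subset(z_{i-1},z_i)$ for $k\in B_i$. It follows that $z_0<\dots<z_m$ and
\begin{equation}\label{delta}
\Delta(z_l)=\sum_{i>l}e_iW_i(z_l)-\sum_{i\le l}e_iW_i(z_l),\qquad 0\le l\le m.
\end{equation}

\emph{Step 2: adjacent blocks.} Fix $1\le i<m$. If $l<i<l'$, $z_l>0$ and $z_{l'}<1$, we apply Lemma \ref{cross} with $p=z_l$ and $q=z_{l'}$. Integrating over $J_k\times J_{k'}$ and summing over $k\in B_i$, $k'\in B_{i+1}$, we get
\[
\frac{W_{i+1}(z_l)}{W_i(z_l)}<\frac{W_{i+1}(z_{l'})}{W_i(z_{l'})}.
\]
Choose $\tau_i\in(0,\infty)$ larger than every ratio with $l<i$, $z_l>0$, and smaller than every ratio with $l'>i$, $z_{l'}<1$. (Either family may be empty.) Since $W_{i+1}(0)=W_i(1)=0$, we have in all cases
\begin{equation}\label{tau}
\begin{aligned}
W_{i+1}(z_l)&\le\tau_iW_i(z_l)&&\text{for }l<i,\text{ strictly if }W_i(z_l)>0,\\
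W_{i+1}(z_l)&\ge\tau_iW_i(z_l)&&\text{for }l>i,\text{ strictly if }W_{i+1}(z_l)>0.
\end{aligned}
\end{equation}

\emph{Step 3: choice of the interval.} Define
\[
w_1:=1,\quad w_{i+1}:=\tau_iw_i,\qquad S_0:=0,\quad S_i:=S_{i-1}+e_iw_i .
\]
Let $S_l$ be the least of $S_0,\dots,S_m$. Comparing it with its neighbors shows that $l$ is expanding. Put $u_i:=W_i(z_l)/w_i$ and $u_0=u_{m+1}:=0$. By \eqref{tau},
\[
u_0\le u_1\le\dots\le u_l,\qquad u_{l+1}\ge\dots\ge u_m\ge u_{m+1}.
\]
Summation by parts turns \eqref{delta} into
\[
\Delta(z_l)=\sum_{i=l+1}^m(S_i-S_l)(u_i-u_{i+1})+\sum_{i=0}^{l-1}(S_i-S_l)(u_{i+1}-u_i),
\]
where every term is nonnegative.

Suppose that $l<m$, so that $z_l<1$. The term $i=l+1$ equals $w_{l+1}(u_{l+1}-u_{l+2})$, which by \eqref{tau} is positive provided $W_{l+1}(z_l)>0$. This is clear if $z_l>0$. If $z_l=0$, then $a_0>0$ forces $j(l)=0$, so $0\in B_{l+1}$, and we use $b_0(0)=1$.

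Suppose that $l=m$, so that $z_l>0$. The term $i=m-1$ equals $w_m(u_m-u_{m-1})$, which is positive provided $W_m(z_m)>0$. This is clear if $z_m<1$. If $z_m=1$, then $a_n<1$ forces $n\in B_m$, and we use $b_n(1)=1$. This proves (i).

\smallskip
(ii) The lengths $|I_j(A)|$ are barycentric coordinates on $\Sigma_n$. The sets
\[
E_j:=\{A\in\Sigma_n:\ \mu_j(A)=\|D(A;\cdot)\|\}
\]
are closed. Each $A$ lies in some $E_j$ with $|I_j(A)|>0$, because the nondegenerate intervals cover $[0,1]$. These are the hypotheses of the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, whose conclusion is that the $E_j$ have a common point $A^*$. This point is equimax.

Let $f:=D(A^*;\cdot)$ and let $z$ be a node. We claim that $f(z)<\|f\|$. If $z=0$, then $a_0^*=0$ and $f(0)=0<\|f\|$. The case $z=1$ is symmetric. If $0<z<1$, write $f(p)=G(p)+B(p)\,\ell(|p-z|)$, where $B$ is the sum of the $b_k$ with $a_k^*=z$, and $G$ is differentiable at $z$. Letting $x\to0$ in \eqref{tame} shows that $\ell'$ is bounded away from zero near $0$. So for some $c>0$ and all small $h>0$,
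\[
f(z+h)+f(z-h)-2f(z)\ge ch+o(h)>0,
\]
which proves the claim. As every $I_j(A^*)$ contains a point where $f=\|f\|$, none of these intervals is degenerate.

This argument applies to every equimax node set. If there were two, (i) would show that each has a larger norm than the other. The symmetry follows from uniqueness, since $a_k\mapsto1-a_{n-k}$ preserves the equimax property.

\smallskip
(iii) Part (i) for the pair $(A^*,A)$ gives the second inequality in \eqref{sandwich}. If $a_0>0$ and $a_n<1$, part (i) for the pair $(A,A^*)$ gives the first. Otherwise $\mu_0(A)=0$ or $\mu_{n+1}(A)=0$.

\smallskip
(iv) The function $A\mapsto\|D(A;\cdot)\|$ is now convex on $[0,1]^{n+1}$. Since $A^*$ is interior to $\Sigma_n$, it is a strict local minimum point by (iii). Hence it is the unique global one.
\end{proof}

Apart from the case of equality, \eqref{tame} is also necessary for the comparison principle.

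\begin{proposition}\label{sharp}
Let $n\ge1$. If the strict reverse of \eqref{tame} holds for some $0<x<y<d<1$, then the conclusion of Theorem \ref{main}(i) fails. For a convex loss, that conclusion holds if and only if
\begin{equation}\label{convex}
\ell'(d)\le\frac{1+d}{1-d}\,\ell'(0+)\qquad\text{for all }0<d<1.
\end{equation}
\end{proposition}

\begin{proof}
Take $p=(1-d)/2$, $q=(1+d)/2$, $s=p+x$ and $t=p+y$. For $k=0$, $k'=1$, the display in the proof of Lemma \ref{cross} is then an equality. So there is $\tau$ with
\[
\frac{K_1(q,t)}{K_0(q,s)}<\tau<\frac{K_1(p,t)}{K_0(p,s)}.
\]
Let $A_h=(s+\tau h,\,t-h,\,q,\dots,q)$. The derivatives of $D(A_h;p)$ and $D(A_h;q)$ at $h=0$ are $\tau K_0(p,s)-K_1(p,t)$ and $K_1(q,t)-\tau K_0(q,s)$. Both are negative, and so is the derivative of $D(A_h;(s+t)/2)$. Every $I_j(A_0)$ contains one of these three points, so (i) fails for $(A_0,A_h)$ with small $h>0$.

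A convex loss satisfying \eqref{convex} is tame by Example \ref{ex}. If \eqref{convex} fails at $d$, then \eqref{tame} is strictly reversed for $y=d-x$ and small $x$.
\end{proof}

\section{The minimax penalty for a large number of tosses}

In this section and the next, $\ell(x)=x$. By \eqref{sandwich}, a node set that is nearly equimax determines $V_n$ to the same accuracy, without any knowledge of $A^*$ or of a least favorable prior. This is how we prove the following.

\begin{theorem}\label{asym}
The expansion \eqref{value} holds as $n\to\infty$.
\end{theorem}

Write $\ep=n^{-1/2}$, $p=\frac12+y$ and $\sigma=\sqrt{1/4-y^2}$. Let $X$ be the number of heads, and let $Z$ be a standard normal variable, with density $\phi$. Define
\[
G_n(y,v):=\sqrt{2\pi n}\;\E\Big|\frac Xn-p-\ep v\Big|,\qquad R(y,v):=\sqrt{2\pi}\;\E|\sigma Z-v|.
\]
The even function $H(u):=\E|Z-u|/\E|Z|$ satisfies $H(0)=1$ and $H''(u)=e^{-u^2/2}$, and $R=2\sigma H(v/\sigma)$ when $\sigma>0$. So $R$ increases with $|v|$, is even in each variable, and is analytic near the origin, where
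\begin{equation}\label{R}
R(y,v)=1+2(v^2-y^2)-2y^4+4y^2v^2-\tfrac23v^4+O\big((y^2+v^2)^3\big).
\end{equation}

Three lemmas are needed. The first is a standard Edgeworth computation. For $v=0$ and fixed $p$ a complete expansion is given in \cite{E}.

\begin{lemma}\label{edge}
Let $v$ range over a bounded set. Then $G_n\to R$ uniformly for $|y|\le\frac12$. Put $T:=X/n-p-\ep v$, and let $\theta$ be the fractional part of $n(p+\ep v)$. Uniformly for $|y|\le\frac14$,
\begin{gather}
G_n(y,v)=R(y,v)-\tfrac43\ep yv+\ep^2\big(\tfrac14-2(\theta-\tfrac12)^2\big)+O\big(\ep^3+\ep(y^2+v^2)^2\big),\label{G}\\
\E\big[T|T|\big]=O\big(\ep^2(|v|+\ep)\big).\label{TT}
\end{gather}
\end{lemma}

\begin{proof}
Let $p$ range over a compact subset of $(0,1)$. Put $s=\sigma\sqrt n$, $z=(x-np)/s$, $\lambda_3=-2y/\sigma$, $\lambda_4=\sigma^{-2}-6$, and
\[
\tilde b(x):=\frac1s\Big[\phi-\frac{\ep\lambda_3}6\phi'''+\ep^2\Big(\frac{\lambda_4}{24}\phi^{(4)}+\frac{\lambda_3^2}{72}\phi^{(6)}\Big)\Big](z).
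\]
The classical local expansion of the binomial law, a consequence of Stirling's formula, states that
\begin{equation}\label{local}
b_k(p)=\tilde b(k)+O\big(\ep^4(1+|z|^9)\phi(z)\big)
\end{equation}
uniformly for $|z|\le\log n$. The terms with $|z|>\log n$ contribute less than any power of $\ep$ to the sums below (for $b_k$, by Hoeffding's inequality).

Let $c=n(p+\ep v)$ and $u=v/\sigma$. The derivative of $|x-c|\,\tilde b(x)$ jumps by $2\tilde b(c)$ at $c$, and its pointwise second derivative has total variation $O(\ep^2)$. So the Euler--Maclaurin formula gives
\[
\E|X-c|=\int_\R|x-c|\,\tilde b(x)\,dx-\big(\theta^2-\theta+\tfrac16\big)\tilde b(c)+O(\ep^2).
\]
Since $\int|z-u|\,\phi^{(r)}(z)\,dz=2\phi^{(r-2)}(u)$ for $r\ge2$, this means that
\begin{multline*}
\frac{G_n-R}{\sqrt{2\pi}}=\frac{2\ep y}3\phi'(u)\\
+\ep^2\Big(\frac{\sigma\lambda_4}{12}\phi''(u)+\frac{\sigma\lambda_3^2}{36}\phi^{(4)}(u)-\big(\theta^2-\theta+\tfrac16\big)\frac{\phi(u)}\sigma\Big)+O(\ep^3).
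\end{multline*}
Put $\rho=y^2+v^2$. After multiplication by $\sqrt{2\pi}$, the first term is $-\frac43\ep yv+O(\ep\rho^2)$, and the coefficient of $\ep^2$ is $\frac1{12}-2(\theta^2-\theta+\frac16)+O(\rho)$. As $\ep^2\rho\le\ep^3+\ep\rho^2$, we obtain \eqref{G}.

By \eqref{local} and comparison of a Riemann sum with its integral,
\[
\E\big[T|T|\big]=\ep^2\sigma^2\big(\E[(Z-u)|Z-u|]+O(\ep)\big),
\]
which gives \eqref{TT}. Finally, $G_n$ and $R$ both differ from $\sqrt{2\pi}\,|v|$ by at most $\sqrt{2\pi}\,\sigma$. So the convergence $G_n\to R$ is uniform up to $y=\pm\frac12$.
\end{proof}

We now introduce test node sets. Let $v$ be a smooth function on $[-\frac12,\frac12]$, possibly depending on $n$, with $v$ and $v'$ uniformly bounded and $v(-\frac12)\le0\le v(\frac12)$. For large $n$ the function $\xi(p):=p+\ep v(y)$ is increasing and its range contains $[0,1]$. Let $g$ be its inverse, and put
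\[
A_v:=\big(g(k/n)\big)_{k=0}^n\in\Sigma_n,\qquad F_v(y):=\sqrt{2\pi n}\;D(A_v;p).
\]

\begin{lemma}\label{test}
Uniformly for $|y|\le\frac12$,
\[
F_v(y)=\frac{G_n(y,v(y))}{1+\ep v'(y)}+O\big(\ep^2\|v''\|\big).
\]
If $v$ is odd and $v'''$ is uniformly bounded, the error term is $O(\ep^3+\ep^2y^2)$ for $|y|\le\frac14$.
\end{lemma}

\begin{proof}
With $\xi=\xi(p)$ and $T=X/n-\xi$, we have
\[
|g(X/n)-p|=\sgn(T)\big(g(\xi+T)-g(\xi)\big).
\]
Here $g'(\xi)=1/(1+\ep v'(y))$, $\|g''\|=O(\ep\|v''\|)$ and $\E T^2=O(\ep^2)$. Taylor's formula gives the first assertion. Under the additional hypotheses, $g''(\xi)=O(\ep|y|)$ and $\|g'''\|=O(\ep)$. Since $\E|T|^3=O(\ep^3)$,
\[
D(A_v;p)=g'(\xi)\,\E|T|+\tfrac12g''(\xi)\,\E\big[T|T|\big]+O(\ep^4).
\]
The second assertion follows from \eqref{TT}, because $v(y)=O(|y|)$.
\end{proof}

\begin{lemma}\label{barrier}
For a sufficiently large constant $\Lambda$, the functions
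\[
w_\pm(y):=(y-y^3/3)(1+\Lambda y^4)^{\pm1}
\]
satisfy $\pm\big(R(y,w_\pm(y))-1\big)\ge y^6$ for $|y|\le\frac12$. Moreover, $R(y,w_\pm(y))=1+O(y^6)$.
\end{lemma}

\begin{proof}
By \eqref{R}, $R(y,w_\pm(y))=1+(\kappa\pm4\Lambda)y^6+O_\Lambda(y^8)$, where $\kappa$ is an absolute constant. Fix $\Lambda_0$ with $4\Lambda_0>|\kappa|+1$. For $\Lambda=\Lambda_0$ the inequalities hold on some interval $|y|\le y_0$. They persist there for all $\Lambda\ge\Lambda_0$, because $R$ increases with $|v|$. On $y_0\le|y|\le\frac12$ we have $R(y,w_+)\to\infty$ and $R(y,w_-)\to2\sigma\le1-2y^2$, uniformly as $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
Put $\gamma_n:=1-\ep+\frac76\ep^2$ and $v_\pm(y):=w_\pm(y)+\ep y/12$. First let $|y|\le\frac14$ and write $\eta:=\ep^3+\ep y^4$, so that $\ep^2y^2\le\eta$. By \eqref{R}, $\partial_vR(y,w_\pm)=4y+O(|y|^3)$. Therefore
\begin{align*}
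R(y,v_\pm)&=R(y,w_\pm)+\tfrac13\ep y^2+O(\eta),\\
G_n(y,v_\pm)&=R(y,w_\pm)-\ep y^2+\ep^2\big(\tfrac14-2(\theta-\tfrac12)^2\big)+O(\eta),\\
(1+\ep v_\pm')^{-1}&=1-\ep+\ep y^2+\tfrac{11}{12}\ep^2+O(\eta),
\end{align*}
where $\theta$ is the fractional part of $n\xi(p)$. Multiplying the last two lines and using Lemma \ref{test}, we find
\[
F_{v_\pm}(y)=\gamma_n+\big(R(y,w_\pm)-1\big)-2\ep^2(\theta-\tfrac12)^2+O(\eta).
\]
By Young's inequality, the error is at most $\frac12y^6+C\ep^3$ in absolute value. For $|y|>\frac14$, Lemmas \ref{edge} and \ref{test} give $F_{v_\pm}=R(y,w_\pm)+o(1)$ uniformly. By Lemma \ref{barrier} we conclude that, for large $n$,
\begin{align}
F_{v_-}(y)&\le\gamma_n-\tfrac12y^6+C\ep^3&&\text{for all }|y|\le\tfrac12,\label{upper}\\
F_{v_+}(y)&\ge\gamma_n-C\ep^3&&\text{if }\theta=\tfrac12\text{ or }|y|>\tfrac14.\label{lower}
\end{align}
From \eqref{upper} we get $\sqrt{2\pi n}\,V_n\le\gamma_n+C\ep^3$. Each $I_j(A_{v_+})$ contains a point to which \eqref{lower} applies, namely $g((j-\frac12)/n)$ for $1\le j\le n$, and $0$ or $1$ for the two end intervals. So Theorem \ref{main}(iii) gives $\sqrt{2\pi n}\,V_n\ge\gamma_n-C\ep^3$.
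\end{proof}

We turn to the number of maximum points in each interval.

\begin{theorem}\label{single}
There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$ and $|j/n-\frac12|\le\delta$, the function $D(A^*;\cdot)$ is strictly concave on $I_j(A^*)$. In particular, it has exactly one maximum point there.
\end{theorem}

\begin{proof}
Otherwise strict concavity fails along a sequence of pairs $(n,j)$ with $n\to\infty$ and $j/n\to\frac12$.

When $p=k/n$, the integer $k$ is a median of $X$ \cite{KB}. Since $A^*$ is ordered, it follows, as in \cite[Section 3]{BCDO}, that $|a_k^*-k/n|\le2D(A^*;k/n)\le2V_n$. Put $z_k=2(k-j)/\sqrt n$ and
\[
\alpha_n(z):=2\sqrt n\,(a_k^*-j/n)\qquad\text{for }z_k\le z<z_{k+1}.
\]
These functions are nondecreasing, and $|\alpha_n(z)-z|\le C$. By Helly's theorem we may assume that they converge almost everywhere on $\R$ to a nondecreasing function $\alpha$. Take $p=j/n+t/(2\sqrt n)$ with $t$ fixed. By \eqref{local} and Theorem \ref{asym}, the inequality $2\sqrt n\,D(A^*;p)\le2\sqrt n\,V_n$ becomes in the limit
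\[
\E|\alpha(Z+t)-t|\le\E|Z|,\qquad t\in\R.
\]

Following Blyth \cite{B}, we average over $t\sim N(0,\tau^2)$. Given $Z+t=z$, the law of $t$ is $N(\lambda z,\lambda)$ with $\lambda=\tau^2/(1+\tau^2)$. Hence
\[
\int_\R\Big[H\Big(\frac{\alpha(z)-\lambda z}{\sqrt\lambda}\Big)-1\Big]\phi\Big(\frac z{\sqrt{1+\tau^2}}\Big)\,dz\le\sqrt{1+\tau^2}\,\big(\lambda^{-1/2}-1\big).
\]
The right side tends to $0$ as $\tau\to\infty$, and $H(u)>1$ for $u\ne0$. By Fatou's lemma, $\alpha(z)=z$ almost everywhere. By monotonicity, $\alpha_n(z)\to z$ locally uniformly. So, in the variable $t$, the interval $I_j(A^*)$ shrinks to $\{0\}$.

On this interval, $2\sqrt n\,D(A^*;p)$ agrees with the polynomial
\[
P_n(t):=\sum_{k=0}^n\sgn(k-j+\tfrac12)\,b_k(p)\,\big(\alpha_n(z_k)-t\big).
\]
For real $t$, \eqref{local} gives $P_n(t)\to\E[Z\sgn(Z+t)]=2\phi(t)$. For complex $t$ in a bounded set, $|p|+|1-p|=1+O(1/n)$. Thus $|b_k(p)|\le Cb_k(p')$, where $p'=|p|/(|p|+|1-p|)=j/n+O(\ep)$, and so the $P_n$ are locally uniformly bounded. By Vitali's theorem, $P_n''\to2\phi''$ uniformly near $0$. Since $\phi''(0)<0$, this is a contradiction.
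\end{proof}

\section{The Nash-equilibrium for any number of tosses}

In the game of \cite[Section 4]{BCDO}, Player I draws $p$ from a probability measure $\pi$ on $[0,1]$. Player II chooses $A$ and pays $\int D(A;p)\,d\pi(p)$. By playing $A^*$, Player II pays at most $V_n$. We call $\pi$ \emph{optimal}, or \emph{least favorable}, if the payment is at least $V_n$ for every $A\in[0,1]^{n+1}$. Then $(\pi,A^*)$ is a Nash-equilibrium.

Let $M_j$ be the set of points of $I_j(A^*)$ where $D(A^*;\cdot)=V_n$. By Theorem \ref{main}(ii), $M_j$ is nonempty and contains no node. In particular, $D(A^*;\cdot)$ is a nonconstant polynomial on $I_j(A^*)$, so $M_j$ is finite.

\begin{theorem}\label{nash}
For each $P=(p_0,\dots,p_{n+1})\in M_0\times\dots\times M_{n+1}$, the system
\begin{equation}\label{system}
\sum_{j\le k}m_jb_k(p_j)=\sum_{j>k}m_jb_k(p_j)\quad(0\le k\le n),\qquad\sum_{j=0}^{n+1}m_j=1
\end{equation}
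has a unique solution, and all $m_j$ are positive. The Bayes estimators for $\pi_P:=\sum_jm_j\delta_{p_j}$ are exactly the node sets with $p_k\le a_k\le p_{k+1}$ for all $k$. The optimal strategies of Player I are exactly the convex combinations of the measures $\pi_P$.
\end{theorem}

\begin{proof}
For small $h\in\R^{n+1}$ we have $A^*+h\in\Sigma_n$ and
\[
D(A^*+h;p_j)-D(A^*;p_j)=L_j(h):=\sum_{k\ge j}h_kb_k(p_j)-\sum_{k<j}h_kb_k(p_j).
\]
By Theorem \ref{main}(i), applied to $\pm h$, the vector $(L_j(h))_j$ has a positive and a negative coordinate whenever $h\ne0$. So these vectors form a hyperplane of $\R^{n+2}$ that meets the nonnegative orthant only at $0$. The coordinates of its normal are therefore nonzero and of one sign. The first $n+1$ equations of \eqref{system} say precisely that $\sum_jm_jL_j=0$, and the first assertion follows.

A node set is Bayes for $\pi$ if and only if each $a_k$ is a median of the measure $b_k\,d\pi$. By \eqref{system}, and since $b_k(p_k)$ and $b_k(p_{k+1})$ are positive, the medians of $b_k\,d\pi_P$ form the interval $[p_k,p_{k+1}]$.

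A probability measure $\pi$ is optimal if and only if it is carried by $\bigcup_jM_j$ and $A^*$ is Bayes for it. The latter condition then reads
\begin{equation}\label{balance}
\int\sgn(p-a_k^*)\,p^k(1-p)^{n-k}\,d\pi(p)=0,\qquad 0\le k\le n.
\end{equation}
So the optimal measures form a polytope, which contains every $\pi_P$. It is defined by nonnegativity and $n+2$ linear equations, so its vertices have at most $n+2$ atoms. To see that each vertex is some $\pi_P$, it remains to show that an optimal $\pi$ charges every $M_j$.

Suppose that $\pi(M_j)=0$. If $1\le j\le n$, subtract $a_j^*$ times equation $j-1$ of \eqref{balance} from $1-a_j^*$ times equation $j$. This gives
\[
\int|p-a_j^*|\,p^{j-1}(1-p)^{n-j}\,d\pi(p)=0,
\]
so $\pi$ is carried by $\{0,1\}$. For $j=0$ or $j=n+1$, the same follows directly from equation $0$ or $n$. But then equations $0$ and $n$ give $\pi(\{0\})=\pi(\{1\})=0$, which is impossible.
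\end{proof}

The nodes are asymptotically uniformly distributed \cite[Corollary 3.5]{BCDO}, and by interlacing so are the atoms of $\pi_P$. The masses, however, concentrate near the fair coin.

\begin{theorem}\label{gauss}
Let $\pi_n$ be any optimal strategy for $n$ tosses. If $p$ has law $\pi_n$, then $2n^{1/4}(p-\frac12)$ converges in law to a standard normal variable.
\end{theorem}

\begin{proof}
By optimality and Theorem \ref{asym}, every test node set satisfies
\begin{equation}\label{bayes}
\int F_v\,d\pi_n\ge\gamma_n-C\ep^3.
\end{equation}
Together with \eqref{upper}, this gives $\int y^6\,d\pi_n=O(\ep^3)$. So the laws of $Y:=y/\sqrt\ep$ are tight. Let $\nu$ be the limit of a subsequence.

Fix $\psi\in C_c^\infty(\R)$ and take $v(y)=v_-(y)+\sqrt\ep\,\psi(y/\sqrt\ep)$. The error in Lemma \ref{test} is then $O(\ep^{3/2})$. For $Y$ in the support of $\psi$ we have
\[
v=\sqrt\ep\,\big(Y+\psi(Y)\big)+O(\ep^{3/2}),\qquad v'=1+\psi'(Y)+O(\ep).
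\]
For such $Y$, \eqref{R} and \eqref{G} yield
\[
F_v\le1-\ep+\ep\big(4Y\psi(Y)+2\psi(Y)^2-\psi'(Y)\big)+O(\ep^{3/2}).
\]
For all other $Y$ we have $F_v=F_{v_-}+O(\ep^{3/2})$, so the same bound holds by \eqref{upper}. Now \eqref{bayes} gives
\[
\int\big(4Y\psi+2\psi^2-\psi'\big)\,d\nu\ge0.
\]
Replacing $\psi$ by $t\psi$ and letting $t\to0$ from both sides, we obtain Stein's identity $\int(4Y\psi-\psi')\,d\nu=0$. It says that $e^{2Y^2}\nu$ has zero distributional derivative. Hence $\nu=N(0,\frac14)$.
\end{proof}

\section{A counterexample for convex losses}

The equimax property holds for $\ell(x)=x$ and for $\ell(x)=x^2$. Contrary to the conjecture in \cite[Remark 2.4]{BCDO}, it fails for every higher power.

\begin{theorem}\label{counter}
Let $\ell(x)=x^r$. Suppose either that $n=1$ and $r>2$, or that $n$ is arbitrary and $r$ is sufficiently large in terms of $n$. Then the penalty function of a minimax node set does not attain its norm anywhere in $[\min_ka_k,\max_ka_k]$.
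\end{theorem}

\begin{proof}
We begin with large $r$. The constant estimator $\frac12$ shows that the minimax value is at most $2^{-r}$. At $p=1/r$ and at $p=1-1/r$ every $b_k(p)$ is at least $r^{-n}$. So each minimax node is within $\frac12r^{n/r}$ of both points, and for large $r$ all nodes lie in $(0.4,0.6)$. Between them $D(A;p)\le0.2^r$, whereas $D(A;0)\ge0.4^r$.

Now let $n=1$ and $r>2$. The minimax node set is unique. Indeed, by strict convexity, the average of two different ones would be a minimax node set whose norm is attained only within $\{0,1\}$. Passing to $((1-h)a_0,\,a_1+h(1-a_1))$ with small $h>0$ would then lower the norm. By symmetry, the minimax node set is $(\frac12-c,\frac12+c)$ for some $c$. Its penalty at $p=\frac12+y$ is the even function
\[
f_c(y)=(\tfrac12-y)|y+c|^r+(\tfrac12+y)|y-c|^r.
\]
Since $f_c(\frac12)=(\frac12-c)^r\le2^{-r}$, we have $c\ge0$. If $c=0$, then $f_c(0)=0$ and the assertion is clear.

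Let $0<c\le\frac14$ and $0<s\le1$, and put $\kappa=(r+1)/(2r-1)<1$. Differentiating and using $1/(2c)\ge2$, we get
\[
\frac{f_c'(cs)}{(2r-1)c^r}\ge(1+s)^{r-1}(1-\kappa s)-(1-s)^{r-1}(1+\kappa s).
\]
The right side is positive, because $(1+s)(1-\kappa s)>(1-s)(1+\kappa s)$. So $f_c'>0$ on $(0,c]$, and $f_c$ does not attain its norm in $[-c,c]$.

It remains to exclude $c>\frac14$. We have $f_{1/4}(\frac12)=f_{1/4}(0)$. By the previous paragraph, $f_{1/4}$ therefore attains its norm at a point $y=s/4$ with $1<s<2$. Put $\rho=(s-1)/(s+1)<\frac13$ and
\[
Q(x):=x(2-s)-(s+1)+\rho^{x-1}\big(x(2+s)+s-1\big).
\]
The equation $f_{1/4}'(s/4)=0$ says that $Q(r)=0$, and direct substitution gives $Q(2)=0$. So $Q'(x)=0$ for some $x\in(2,r)$, that is,
\[
2-s=\rho^{x-1}\Big[\big(x(2+s)+s-1\big)\log\frac1\rho-(2+s)\Big]>(2+s)\rho^{r-1}.
\]
This inequality means that $\partial_cf_c(s/4)>0$ at $c=\frac14$. By convexity in $c$, we get $\|f_c\|\ge f_c(s/4)>\|f_{1/4}\|$ for all $c>\frac14$.
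\end{proof}

\section{Conclusions and open questions}

For the absolute error, the equimax property characterizes a unique minimax estimator for every $n$, and every ordered estimator bounds the minimax value from both sides. This led to the expansion \eqref{value} and to the description of the least favorable priors. Three points are not settled here.

\begin{itemize}
\item By Theorem \ref{nash}, Player I has a unique optimal strategy if and only if every $M_j$ is a single point. Theorem \ref{single} proves this only for large $n$ and for the central intervals. By the sixth moment bound in the proof of Theorem \ref{gauss}, these intervals carry all but $O(n^{-3/2})$ of the mass of any optimal strategy.

\item For a tame loss that is not convex, Theorem \ref{main} identifies the best ordered node set. We have not proved that an unordered one cannot do better.

\item Proposition \ref{sharp} concerns the comparison principle. The equimax property can hold without it, as it does for $\ell(x)=x^2$. For the losses $x^r$, whether the best ordered node set is equimax for all $n$ is now undecided only in the range $1<r<2$.
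\end{itemize}

\end{document}
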